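# A Short Proof of the Axiomatic Characterization of AdaBoost and the Multiplicative Weight Update Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alabdulmohsin showed that three axioms on boosting, called additivity, objectivity and utility, can be met exactly when each loss is a multiple of the exponential of an additive function and the weights are updated multiplicatively. We give a shorter proof of this equivalence under the same hypotheses. When all the initial weight is placed on one example, the proportionality constant in the utility axiom is itself the required exponential. This gives an identity for each loss. Evaluating it at zero determines the loss, and averaging it over the examples determines the weights. The original proof's Markov lemma, matrix inversion, quotients of weighted losses and passage to a limit are not needed.

**Keywords:** Boosting · AdaBoost · Axioms · Multiplicative Weights.

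## 1 Introduction

An axiomatic characterization explains a method by listing requirements that only this method meets. Shannon's treatment of entropy [10] is the classical example. In machine learning, axioms have been used to study clustering [7] and the combination of predictors in an ensemble [8]. Exponential re-weighting has been derived from coherence requirements on belief updates by Bissiri, Holmes and Walker [3], and for possibility functions by Houssineau and Chérief-Abdellatif [6]. In those two works, the loss is an input and the axioms determine the update.

Alabdulmohsin [2] found axioms for boosting that determine the form of both the loss and the update. They single out the exponential loss and the multiplicative weights of Freund and Schapire's AdaBoost [4]. His proof, the only earlier one we know of, first shows that the weights depend on past hypotheses only through their sum. It then eliminates the proportionality constant from the utility axiom, and passes to a limit in the initial distribution to reach a functional equation for the losses.

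In this paper, we prove the same theorem by keeping that constant. If the procedure is started from a single example, its weights cannot move, so nothing about them needs to be known in advance. The constant in this run is then both the normalized loss of the example and the factor by which the example is re-weighted in every other run.

Several ingredients come from earlier work. Concentrating the initial weight to isolate one loss, substituting the zero hypothesis, and comparing coefficients all appear in [2]. Our identity (2) is a functional equation of Pexider type, and setting one variable to zero is the classical way to solve it [1]. Equations (3) and (4) are standard calculations for the exponential loss [5, 9]. Our contribution is the shorter route through these ingredients.

## 2 The Boosting Framework

### 2.1 Informal Description

A boosting procedure maintains a distribution on $m$ training examples. In each round, it passes the distribution to a base learner, receives a hypothesis, and revises the distribution. At the end, it combines the hypotheses. Nothing is assumed about the quality of the base learner.

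### 2.2 Formal Definitions

We use the setting of [2]. The hypothesis space $\mathcal H$ is a subset of a real or complex vector space $\mathbb H$. The examples are represented by fixed losses $l_1,\dots,l_m:\mathbb H\to\mathbb R$, and $\mathcal P^m$ is the probability simplex in $\mathbb R^m$.

**Definition 1 (Span).** *$\mathbf{Span}(\mathcal H)$ is the set of finite sums of elements of $\mathcal H$. A map $\Lambda:\mathbf{Span}(\mathcal H)\to\mathbb R$ is additive if $\Lambda(u+v)=\Lambda(u)+\Lambda(v)$ for all $u,v\in\mathbf{Span}(\mathcal H)$.*

**Definition 2 (Boosting Procedure).** *A re-weighting rule assigns weights $w_T\in\mathcal P^m$ to each initial distribution $w_1\in\mathcal P^m$ and each history $(h_1,\dots,h_{T-1})\in\mathcal H^{T-1}$. The empty history is assigned $w_1$. A boosting procedure consists of a re-weighting rule and a rule that combines $h_1,\dots,h_T$ into an output in $\mathbb H$.*

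The hypothesis $h_t$ is produced from $w_t$ by an arbitrary, possibly randomized, base learner. Hence every history can occur, and the axioms are imposed on all histories, as in [2]. Throughout, we write
$$u=h_1+\dots+h_{T-1}$$
for the sum of the history, with $u=0$ when $T=1$.

## 3 Axiomatic Characterization

### 3.1 The Axioms

The following are the three axioms of [2].

**Axiom 1 (Additivity).** *The output after $T$ rounds is $h_1+\dots+h_T$.*

**Axiom 2 (Objectivity).** *For all $i$, $T$ and $\epsilon\ge0$, there is a $\delta\ge0$ such that $w_1(i)\le\delta$ implies $w_T(i)\le\epsilon$.*

**Axiom 3 (Utility).** *For each initial distribution and each history, there is a constant $Z>0$ such that*
$$\sum_{i=1}^m w_1(i)\,l_i(u+h)=Z\sum_{i=1}^m w_T(i)\,l_i(h)\qquad\text{for all }h\in\mathcal H. \tag{1}$$

### 3.2 Remarks on the Axioms

Objectivity expresses that $w_T(i)\to0$ as $w_1(i)\to0$. As noted in [2], it implies that an initial weight of zero stays zero (take $\epsilon=0$). For necessity we use only this consequence. For sufficiency we prove a bound $w_T(i)\le K\,w_1(i)$, with $K$ depending on the history but not on $w_1$. This gives both the axiom as displayed and the limit for each history.

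The constant in Utility is positive, as it is in [2, Eq. (4)], so that a better hypothesis for the current round is also better for the original objective.

## 4 Implications of the Axioms

**Definition 3 (Linear Independence).** *The losses are linearly independent on $\mathcal H$ if $\sum_i a_i\,l_i$ vanishes on $\mathcal H$ only when $a_1=\dots=a_m=0$.*

Equivalently, the vectors $(l_1(h),\dots,l_m(h))$ with $h\in\mathcal H$ include a basis of $\mathbb R^m$, which is the formulation in [2].

**Theorem 1 (Alabdulmohsin [2]).** *Let $l_1,\dots,l_m$ be linearly independent on $\mathcal H$, and let $0\in\mathcal H$. A re-weighting rule is part of a boosting procedure satisfying Additivity, Objectivity and Utility for all $w_1\in\mathcal P^m$ if and only if there are additive maps $\Lambda_i:\mathbf{Span}(\mathcal H)\to\mathbb R$ and constants $C_i\neq0$ such that:*

1. *$l_i=C_i\,e^{\Lambda_i}$ on $\mathbf{Span}(\mathcal H)$, for every $i$;*
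2. *$w_T(i)\propto w_{T-1}(i)\,e^{\Lambda_i(h_{T-1})}$, for every $T\ge2$.*

In [2], Condition 1 is written $l_i\propto e^{\Lambda_i+\lambda_i}$. We have absorbed $e^{\lambda_i}$ into $C_i$.

*Proof.* **[Necessity]** Put all the initial weight on example $i$. By Objectivity it stays there, so (1) has a single term on each side. For each $u\in\mathbf{Span}(\mathcal H)$, take any history with sum $u$ and write its constant $Z>0$ as $e^{\Lambda_i(u)}$. Then (1) reads
$$l_i(u+h)=e^{\Lambda_i(u)}\,l_i(h)\qquad\text{for all }u\in\mathbf{Span}(\mathcal H),\ h\in\mathcal H. \tag{2}$$

Setting $h=0$ gives $l_i=l_i(0)\,e^{\Lambda_i}$ on $\mathbf{Span}(\mathcal H)$. Here $l_i(0)\ne0$, because $l_i$ is not identically zero on $\mathcal H$. Substituting this back into (2) gives $\Lambda_i(u+h)=\Lambda_i(u)+\Lambda_i(h)$. Hence $\Lambda_i(\sum_t h_t)=\sum_t\Lambda_i(h_t)$ for every finite sum of elements of $\mathcal H$, so $\Lambda_i$ is additive. This is Condition 1.

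Now let $w_1$ be arbitrary. Averaging (2) over $i$ gives
$$\sum_{i=1}^m w_1(i)\,l_i(u+h)=\sum_{i=1}^m w_1(i)\,e^{\Lambda_i(u)}\,l_i(h)\qquad\text{for all }h\in\mathcal H. \tag{3}$$
By linear independence, the coefficients on the right sides of (1) and (3) agree:
$$Z\,w_T(i)=w_1(i)\,e^{\Lambda_i(u)}. \tag{4}$$
Since $e^{\Lambda_i(u)}=\prod_{t<T}e^{\Lambda_i(h_t)}$, this is the recursion in Condition 2, unrolled.

**[Sufficiency]** Output the sum of the hypotheses, so that Additivity holds. Condition 1 gives (2), and hence (3). Unrolling Condition 2 gives (4), with $Z=\sum_j w_1(j)\,e^{\Lambda_j(u)}$. Substituting (4) into (3) gives Utility. Finally, $Z\ge\min_j e^{\Lambda_j(u)}>0$, so (4) gives $w_T(i)\le K\,w_1(i)$ with $K=e^{\Lambda_i(u)}/\min_j e^{\Lambda_j(u)}$. This proves Objectivity. ∎

Four steps of the proof in [2] have been removed.

- **The Markov lemma.** Lemma 1 of [2] inverts an $m\times m$ matrix of loss values to show that $w_T$ depends on the history only through $u$. We never use this fact, and it can be read off from (4) afterwards.
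- **The elimination of the constant.** In [2], the constant is solved for and Utility is rewritten as an equality of two quotients of weighted sums. Here the constant defines $\Lambda_i$, so no such denominators have to be shown to be nonzero.
- **The limit.** In [2], example $i$ receives weight $1-\epsilon$ and $\epsilon$ tends to zero inside those quotients. Here (2) is an instance of the axiom itself.
- **The logarithm of the loss.** In [2], $\Lambda_i(u)$ is defined as $\log l_i(u)-\log l_i(0)$, which presupposes that the loss is positive. Here the loss is real-valued, and its constant sign is part of the conclusion.

The proof also shows what survives when the losses are linearly dependent, for instance when an example is repeated.

**Corollary 1.** *Let $0\in\mathcal H$, and suppose only that no $l_i$ vanishes identically on $\mathcal H$. If a boosting procedure satisfies the three axioms for all $w_1\in\mathcal P^m$, then Condition 1 holds. Moreover, in every round, its objective $\sum_i w_T(i)\,l_i$ agrees on $\mathcal H$, up to a positive factor, with the objective given by the multiplicative update for the same $w_1$ and history.*

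*Proof.* Up to and including (3), the proof of necessity uses linear independence only to know that each $l_i$ is not identically zero on $\mathcal H$. So Condition 1 and (3) hold. Equating the right sides of (1) and (3) gives the second claim. ∎

## 5 Concluding Remarks

The characterization of AdaBoost is decided by the $m$ runs that start from a single example. In such a run, Objectivity freezes the weights, and Utility says that translating the loss only rescales it. The scale factors multiply along a history, which makes the loss exponential. Every other initial distribution is a mixture of these $m$ point masses, so the same factors update its weights. Linear independence serves only to exclude zero losses and to recover the weights from the objective they define.
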